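# The Slowness Objective Learns the Oracle Subgoal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned Hierarchical Reinforcement Learning (HRL) works well when subgoals are set in a hand-picked "oracle" space, such as the position of a robot. LESSON (Li et al., 2021) instead learns this space with a triplet slowness loss, and the result was observed to resemble the oracle. We prove that this is a property of the loss. In the limit of small steps, we compute its optimal value over all nonlinear encoders. Every near-optimal encoder discards the fast features and is locally an isometric copy of the slow ones. This holds for any injective observation map, any continuous positive data density, and any subgoal dimension at least that of the slow features. When the two dimensions agree, the learned subgoals induce the same exploration step as the oracle, and we give two settings in which the oracle is recovered globally. These results need elliptical steps, and a grid world shows that affine encoders can otherwise be suboptimal. With uniform data and independent negatives, raising the hinge to a power (a square, in the plane) gives global affine recovery for general noisy dynamics, including motion driven by the fast features.

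## 1 Introduction

In goal-conditioned HRL, a high-level policy proposes points of a subgoal space, and a low-level policy is rewarded for approaching them. The geometry of that space decides which behaviors are learned and how the agent explores. For navigation, the robot's position is an excellent choice (Nachum et al., 2018), but it has to be supplied by the designer. The purpose of subgoal representation learning is to find such a space from observations alone.

Li et al. (2021) proposed a simple objective for this purpose: consecutive states should be close, and states $c$ steps apart should be separated by a margin. They supported it with a theorem stating that, among given independent coordinates, the slowest ones make the best subgoals. That theorem does not involve their loss, and their encoder is a neural network that need not return coordinates. Their most striking observation, that the learned space looks like the $(x,y)$ plane, is therefore unexplained. Existing theory gives reason to doubt it: for whitened slowness objectives with independent latents, linear recovery forces the latents to be Gaussian (Klindt et al., 2026).

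In this paper, we determine what the LESSON loss learns in the limit of small steps. The main tool is an exact inequality between its two terms, whose only equality cases are isometries. We show that:

1. The unmodified loss removes the fast features and recovers the local geometry of the slow ones, whatever the data density (Theorem 1). It thereby reproduces the oracle's exploration step (Corollary 1).
2. Recovery is global in mazes of any shape when the horizon is long, and for general smooth data densities when the horizon is short (Theorem 2).
3. For uniform data and independent negatives, a change to the hinge removes the assumptions of symmetry and of independence between slow and fast features (Theorem 3).

## 2 Preliminaries

A replay buffer supplies triplets $(s,s^+,s^-)=(s_t,s_{t+1},s_{t+c})$. For an encoder $\phi$ with values in $\mathbb R^k$ and a margin $m>0$, the LESSON loss is
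$$L(\phi)=\mathbb E|\phi(s^+)-\phi(s)|+\mathbb E\big(m-|\phi(s^-)-\phi(s)|\big)_+, \tag{1}$$
where $|\cdot|$ is the Euclidean norm. The low-level reward for a subgoal $g$ is $-|\phi(s)-g|$.

State spaces are standard Borel, and the agent may see any measurable injective function of $s$. We therefore minimize (1) over all integrable functions of $s$. Since $L$ is continuous in $L^1$, any dense class of networks has the same infimum. A sequence of encoders is *near-optimal* if $L(\phi)\le(1+o(1))\inf L$.

We write $\omega_d$ for the volume of the unit ball, $\theta$ for a uniform unit vector, and
$$h(y)=(1-|y|)_+,\qquad H=\int_{\mathbb R^d}h=\frac{\omega_d}{d+1},\qquad \lambda=\frac1{dH}=\Big(\int_{|v|<1}|v|\,dv\Big)^{-1}.$$

## 3 Method

### 3.1 Framework

Write the state as $s=(z,w)$, with slow features $z\in\mathbb R^d$ and fast features $w$. The learner does not know this decomposition. Suppose $z$ moves by about $\varepsilon$ in one step and by about $\ell$ in $c$ steps. For diffusive motion $\ell=\varepsilon\sqrt c$, and for ballistic motion $\ell=\varepsilon c$.

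The encoder $mz/\delta$ has loss of order $m\varepsilon/\delta+m(\delta/\ell)^d$. The terms balance at the *margin length*
$$\delta=(\varepsilon\ell^d)^{1/(d+1)},\qquad \varepsilon\ll\delta\ll\ell .$$
Throughout, $u=\delta\phi/m$ denotes the encoder measured in the units of $z$.

### 3.2 Calibrating the Slowness Loss

The loss is not convex, and an encoder may fold, tear or quantize the state space. To compare all encoders at once, we magnify by $1/\delta$ around a random state. In suitable coordinates, the loss per unit volume of the magnified encoder $U$ becomes
$$\mathbb E_\theta|\nabla U(y)\,\theta|+\lambda\int h\big(U(y+v)-U(y)\big)\,dv .$$
After averaging over $y$, the first term equals $\lambda$ times the integral over $|v|<1$ of the *length* of the image of the segment $[y,y+v]$. On the same ball, the hinge is at least one minus the *chord* of that image. Length is at least chord, so the loss is at least $\lambda\omega_d=1+1/d$. An isometry attains this value, and Lemma 3 shows that nothing else does. The argument works because neither term of (1) is squared.

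## 4 Recovering the Oracle with Slow Subgoal Representations

### 4.1 Definitions and Assumptions

Let $d\ge2$. We consider a family of buffers with $\varepsilon\to0$ and $\ell/\varepsilon\to\infty$. The horizon is *short* if $\ell\to0$ and *long* if $\ell$ is constant. We assume:

(a) **Buffer.** The states $s,s^+,s^-$ have the same law. The slow features have a fixed density $p$ with finite mean, continuous and positive on a connected open set $\Omega\subset\mathbb R^d$ and zero elsewhere. Let $\nu_z$ be the law of $w$ given $z$.

(b) **One step.** The displacement $V=(z^+-z)/\varepsilon$ has $\mathbb E[|V|^2\mid z]\le C$. Its law given $z$ dominates $f_\varepsilon(z,v)\,dv$, where $f_\varepsilon$ converges locally uniformly to a continuous $f$. The limit is *elliptical*: $f(z,\cdot)$ is the density of $\sigma(z)\xi$, where $\sigma(z)$ is invertible and continuous in $z$, and $\xi$ is rotation invariant with $\mathbb E|\xi|=1$.

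(c) **$c$ steps.** Given $z$, the displacement $(z^--z)/\ell$ has a density $q_\varepsilon(z,v)\le C(1+|v|)^{-d-1}$. It converges locally uniformly to a continuous $q$ with $\kappa(z):=q(z,0)>0$. For a long horizon, convergence and continuity are required only where $z+\ell v\in\Omega$.

(d) **Fast features.** Given $(z,z^\pm)$, the features $w$ and $w^\pm$ have laws $\nu_z$ and $\nu_{z^\pm}$, and may be coupled arbitrarily. For some $\tau=o(\delta/\varepsilon)$, every integrable vector-valued $r$ with $\mathbb E[r(s)\mid z]=0$ satisfies
$$\mathbb E|r(s)|\le\tau\,\mathbb E|r(s^+)-r(s)|.$$

Assumption (b) allows non-Gaussian, correlated and state-dependent steps. Assumption (d) measures speed by the expected one-step change, as Li et al. (2021) do, but relative to the size of the feature. Section 6 checks the assumptions in examples.

Define
$$a(z)=\big(dH\,\kappa(z)\,|\det\sigma(z)|\big)^{1/(d+1)},\qquad A(z)=a(z)\,\sigma(z)^{-1}. \tag{2}$$
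For a robot that moves equally in all directions, $A(z)$ is a multiple of the identity. Below, $R$ ranges over the $k\times d$ matrices with $R^\top R=\mathrm{Id}$, and $y$ over $\mathbb R^k$.

**Definition 1 (Rigidity).** Given $z$, draw $z'$ uniformly from the ball $B(z,Mr)$ and $w'$ from $\nu_{z'}$. A sequence of encoders is *rigid at length $r$* if, for every $M$,
$$\mathbb E_{z\sim p}\ \inf_{R,y}\ \mathbb E\Big[\min\Big\{1,\frac{|u(z',w')-RA(z)z'-y|}{r}\Big\}\ \Big|\ z\Big]\to0 .$$
The minimum is taken to be 1 when $z'\notin\Omega$.

**Definition 2 (Recovery Error).** For a constant matrix $A$,
$$\mathrm{Err}_A(\phi)=\inf_{R,y}\ \mathbb E\min\{1,\ |u(s)-RAz-y|\}.$$

### 4.2 Optimality and Implications

**Theorem 1 (Local recovery).** *Assume (a)–(d) and $k\ge d$. Suppose that the horizon is short or that $A$ is constant.*

1. *The optimal loss is*
$$\inf_\phi L(\phi)=(1+o(1))\Big(1+\frac1d\Big)\mathbb E[a(z)]\ m\Big(\frac\varepsilon\ell\Big)^{d/(d+1)} .$$
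2. *Every near-optimal sequence is rigid at length $\delta$.*
3. *If $k=d$ and the horizon is short, every near-optimal sequence is also rigid at length $\ell$.*

The learner thus does not need to know $d$. Spare subgoal dimensions do not lower the loss to leading order, and they stay unused at the margin length. When $k=d$, the encoder is rigid on the region that a typical high-level step reaches.

This determines how the agent explores. Let the high level choose $g=\phi(s)+(m\ell/\delta)\zeta$, where $\zeta$ has a fixed rotation invariant law. Let the low level end at a state $s'$ whose law is the buffer's $c$-step law from $s$, reweighted by
$$\exp\big(-|(u(s')-u(s))/\ell-\zeta|/T\big),\qquad T>0.$$
This law maximizes the terminal low-level reward minus a KL penalty (Todorov, 2009).

**Corollary 1 (Exploration).** *In the setting of Theorem 1(3), the law of $(z,(z'-z)/\ell)$ converges in total variation to the density*
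$$p(z)\ \mathbb E_\zeta\,\frac{q(z,v)\,e^{-|A(z)v-\zeta|/T}}{\int q(z,v')\,e^{-|A(z)v'-\zeta|/T}\,dv'} .$$
*This is also the limit for the oracle, which uses $A(z)(z'-z)$ in place of $u(s')-u(s)$.*

A locally rigid map can still fold the maze onto itself. The next theorem rules this out.

**Theorem 2 (Global recovery).** *Let $k=d$.*

1. *If (a)–(d) hold with a long horizon and constant $A$, then $\mathrm{Err}_A\to0$ along every near-optimal sequence.*
2. *Suppose (a)–(d) hold for each small fixed $\ell$, with the same $p$ and $f$, constant $\sigma$, and limit kernel $q^\ell$. Suppose $q^\ell$ converges locally uniformly as $\ell\to0$, and that for a constant $\kappa_0>0$,*
$$\mathbb E\,|q^\ell(z,0)-\kappa_0|=o(\ell). \tag{3}$$
*Let $A$ be given by (2) with $\kappa=\kappa_0$. For any near-optimal sequences, one for each $\ell$,*
$$\lim_{\ell\to0}\ \limsup_{\varepsilon\to0}\ \mathrm{Err}_A=0 .$$

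In part 2 the limit does not depend on $p$. The same robot therefore learns the same subgoal space from different state distributions, in agreement with the transfer experiments of Li et al. (2021).

Assumptions (b) and (d) exclude a robot whose body state determines where it moves next. To cover this case we change the hinge. Put $\gamma=\lfloor d/2\rfloor+1$, so that $\gamma=2$ for $d=2,3$, and let
$$L_\gamma(\phi)=\mathbb E|\phi(s^+)-\phi(s)|+m\,\mathbb E\,h^\gamma\big((\phi(s^-)-\phi(s))/m\big).$$

**Theorem 3 (General dynamics).** *Let $\Omega$ be bounded, open and connected. For each $\varepsilon$, let $s_t=(z_t,w_t)$ be a stationary Markov chain with marginal $\mathrm{Unif}(\Omega)\otimes\nu$, where $z_{t+1}=z_t+\varepsilon V_t$ and $|V_t|\le C$. Assume:*

- *At distance greater than $C\varepsilon$ from $\partial\Omega$, the pair $(V_t,w_{t+1})$ is drawn from a fixed kernel $K(w_t,\cdot)$ that preserves $\nu$.*
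- *For some $n$ and some ball $B$, the law of $(V_0+\dots+V_{n-1},w_n)$ under $K$ dominates a fixed positive multiple of $\mathrm{Leb}|_B\otimes\nu$, for every $w_0$.*

*Let $s^-$ be independent of $s$, let $k=d$, and put $\delta=\varepsilon^{1/(d+1)}$. There is an invertible $A$, depending only on $K$ and $|\Omega|$, such that $\mathrm{Err}_A\to0$ along every sequence that is near-optimal for $L_\gamma$.*

*Proof sketch.* Assumption (d) makes the dependence on $w$ negligible at length $\delta$. The calibration bounds the loss from below in every region. A finely folded, piecewise linear encoder matches the bound, so near-optimal encoders meet the equality case almost everywhere. Equality also leaves no loss to spend on collisions between distant points. When $k=d$, the encoder must then preserve volume without stretching, which makes it rigid at length $\ell$. A macroscopic fold costs a fraction of order $\ell$ of the loss, while under (3) the oracle is within $o(\ell)$ of the lower bound. Theorem 3 replaces the calibration by the positive definiteness of $h^\gamma$. Appendix A gives the full proofs.

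## 5 Related Work

Nachum et al. (2019) learn subgoal spaces by bounding the suboptimality of the hierarchical policy. Li et al. (2021) analyze the choice among given coordinates. Neither characterizes the geometry that is learned. Slow feature analysis (Wiskott & Sejnowski, 2002) returns eigenfunctions, which are distorted by the data density and include harmonics of a single coordinate (Sprekeler et al., 2014).

The closest results are identifiability theorems for self-supervised learning. Hyvärinen & Morioka (2017) recover independent sources up to componentwise maps. Zimmermann et al. (2021) obtain affine recovery for uniform latents on spheres and convex bodies, with a similarity function matched to the transition law. González Laiz et al. (2025) and Mikulasch & Zenke (2026) obtain it by fitting a model of the transition law. Klindt et al. (2026) prove that alignment with Gaussian regularization recovers Gaussian latents linearly, and that no other distribution in their class has this property. Nicollier et al. (2026) extend recovery to other geometries, when the embedding distribution matches the latent one and the coordinates span the first eigenspace. Those results are exact at a fixed noise level, whereas ours are asymptotic. In exchange, Theorem 1 uses a fixed loss that is given neither the latent distribution, the transition law, nor the latent dimension.

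Local isometry has also been obtained by explicitly whitening local covariances (Singer & Coifman, 2008; Peterfreund et al., 2020), and from a localized surrogate of a contrastive loss (Chen et al., 2026). Calder et al. (2026) derive a continuum energy for t-SNE with the squared-density repulsion that appears in our proof of Theorem 3, and solve it in dimension one.

Lemma 3 is an averaged relative of the theorems of Beckman & Quarles (1953) and Benz & Berens (1987). The latter shows that a map which does not expand one distance, and does not contract an integer multiple of it, is an isometry. We also borrow several techniques:

- nonlocal compactness estimates (Bourgain et al., 2001);
- magnification at a random point (Sandier & Serfaty, 2012);
- folded isometries (Gromov, 1986);
- Lipschitz-volume rigidity (Burago & Ivanov, 2010);
- uniqueness of determinant maximizers (Lewis, 1979);
- geometric rigidity (Friesecke et al., 2002), used for identifiability by Buchholz & Schölkopf (2024).

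The squared hinge appears in Hadsell et al. (2006).

## 6 Examples

### 6.1 Didactic Example: A Diffusing Robot

Let $p$ be any density on $\mathbb R^d$ with finite mean such that $\log p$ is smooth, with bounded first and second derivatives. Regions of very small density act as soft walls. Sample the stationary diffusion $dZ=\frac12\nabla\log p(Z)\,dt+dB$ at time step $\varepsilon^2$, and put $\ell=\varepsilon\sqrt c$. By Girsanov's theorem and Itô's formula, its transition density is
$$(2\pi t)^{-d/2}e^{-|z'-z|^2/2t}\sqrt{p(z')/p(z)}\ e^{O(t)},$$
uniformly in $z$ and $z'$. This gives (b) and (c), with $\sigma$ a constant multiple of the identity. It also gives (3), with error $O(\ell^2)$.

Let $w$ be an independent stationary Markov chain whose kernel satisfies $P^n(w,\cdot)\ge\nu/2$. Then $P^n$ at least halves the $L^1$ norm of mean-zero functions. Conditioning on $(s_0,z_n)$ gives
$$n\,\mathbb E|r(s_1)-r(s_0)|\ge\mathbb E|r(s_n)-r(s_0)|\ge\tfrac12\mathbb E|r(s_0)| .$$
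So (d) holds with $\tau=2n$, provided $n=o(c^{d/(2d+2)})$.

In the plane, with a short horizon, every such feature with $n=o(c^{1/3})$ is discarded and
$$\inf L\sim\tfrac32(\pi/6)^{1/3}\,m\,c^{-1/3}.$$
In the limit of Theorem 2(2), the encoder is a rotated or reflected, shifted and scaled copy of $(x,y)$.

### 6.2 Mazes with Hard Walls

Let $\Omega$ be any bounded connected open set. The robot proposes a step $\varepsilon\xi$, where $\xi$ is bounded and has a continuous radial density, and stays put if it would hit a wall. The stationary law is uniform. With independent negatives ($c=\infty$), we may take $\ell=1$ and $\kappa=1/|\Omega|$, so Theorem 2(1) gives global recovery.

For a short horizon, Theorem 1 and Corollary 1 apply to reflected Brownian motion in a bounded Lipschitz maze, by the usual heat kernel estimates (Bass & Hsu, 1991). Condition (3) fails there, because $\kappa$ changes by a constant factor within distance $\ell$ of a wall. We have not proved global recovery in this case.

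### 6.3 A Grid World Prefers Staircases

Take the walk of Section 6.2 on the unit square, with $k=2$ and independent negatives. Replace the step density by a symmetric one that puts mass $1/4$ within $\eta=1/200$ of each of $\pm e_1,\pm e_2$. Normalize the loss by $\delta/(m\varepsilon)$.

For $u=Mz$ and $b=|\det M|^{1/2}$, the normalized loss tends to
$$\mathbb E|MV|+\frac{\pi/3}{|\det M|}\ \ge\ (1-2\eta)\,b+\frac\pi3\,b^{-2}.$$
For the coordinatewise staircase $u=\delta\lfloor bz/\delta\rfloor$, only pairs in the same cell pay the hinge. Counting the grid lines crossed in one step bounds its limiting loss by $(1+2\eta)b+b^{-2}$.

The minimum of $xb+yb^{-2}$ over $b>0$ is $3(x^2y/4)^{1/3}$, and $(1+2\eta)^2<\frac\pi3(1-2\eta)^2$. A staircase therefore beats every linear map by a fixed factor. Some hypothesis on the steps is needed for the linear hinge, while Theorem 3 applies to this example as it stands.

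## 7 Conclusion

We have shown that the triplet slowness loss identifies the slow features together with their geometry. This supplies the link between the objective of LESSON and the coordinates assumed in its exploration theorem. Our results concern population near-minimizers for a given buffer, and they give no convergence rates. Three questions remain open: the case $k<d$, global recovery with hard walls and a short horizon, and the joint evolution of encoder and buffer.

## A Proof

Put $e(z)=(1+1/d)\,a(z)$ and normalize the loss as
$$F(u)=\frac{\delta}{m\varepsilon}L(\phi)=\frac1\varepsilon\mathbb E|u(s^+)-u(s)|+\frac\delta\varepsilon\,\mathbb E\,h\Big(\frac{u(s^-)-u(s)}\delta\Big).$$
We use standard facts about functions of bounded variation (Ambrosio et al., 2000): compactness, slicing along lines, lower semicontinuity, approximation by Lipschitz functions, and the area formula.

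### A.1 Removing the Fast Features

We will apply the same argument on small regions, so we first isolate what it needs. Let $D\subset\mathbb R^d$ be open. Let $p$ and $\kappa$ be positive and continuous on $D$, and let $f$ be as in (b). A *local system* on $D$ is a sequence with $\delta\to0$ and $\varepsilon/\delta\to0$, together with:

- functions $u_\varepsilon\in L^1_{loc}(D;\mathbb R^k)$, and functions $b_\varepsilon\ge0$ tending to $0$ in $L^1_{loc}(D)$;
- nonnegative weights with $\alpha_\varepsilon(z,v)\to p(z)f(z,v)$ and $\beta_\varepsilon(z,z+\delta v)\to p(z)\kappa(z)$, locally uniformly in $(z,v)$;
- measures $\mu_\varepsilon\ge\mu^+_\varepsilon+\mu^-_\varepsilon$ on $D$, where
$$\frac{d\mu_\varepsilon^+}{dz}=\int\alpha_\varepsilon(z,v)\frac{|u_\varepsilon(z+\varepsilon v)-u_\varepsilon(z)|}\varepsilon\,dv,$$
$$\frac{d\mu_\varepsilon^-}{dz}=\delta^{-d}\int\beta_\varepsilon(z,z')\Big(1-\frac{|u_\varepsilon(z')-u_\varepsilon(z)|}\delta-b_\varepsilon(z)-b_\varepsilon(z')\Big)_+dz' .$$

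Both integrals are restricted to points of $D$.

**Lemma 1.** *Assume (a)–(d), and let $F(u)$ be bounded along a sequence. Put*
$$u_\varepsilon(z)=\mathbb E[u(s)\mid z],\qquad b_\varepsilon(z)=\delta^{-1}\mathbb E[|u(s)-u_\varepsilon(z)|\mid z].$$
*Let $\mu_\varepsilon(E)$ be the contribution to $F(u)$ of triplets with $z\in E$. These form a local system on $\Omega$, and $\mathbb E\,b_\varepsilon\to0$.*

*Proof.* Take $\alpha_\varepsilon=pf_\varepsilon$ and $\beta_\varepsilon(z,z')=p(z)\,q_\varepsilon(z,(z'-z)/\ell)$, and note that $\delta/(\varepsilon\ell^d)=\delta^{-d}$. Condition on $(z,z^+)$ in the first term of $F$ and on $(z,z^-)$ in the second. The triangle inequality, Jensen's inequality and the first part of (d) give $\mu_\varepsilon\ge\mu_\varepsilon^++\mu_\varepsilon^-$.

The same conditioning gives $\mathbb E|u_\varepsilon(z^+)-u_\varepsilon(z)|\le\varepsilon F(u)$. Applying (d) to $r=u-u_\varepsilon$ yields $\mathbb E\,b_\varepsilon\le2\tau\varepsilon F(u)/\delta\to0$. ∎

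Write $u^r$ for the mollification of $u$ at radius $r$.

**Lemma 2.** *In a local system, let $D_0\subset D$ be compact. There are $C$ and $r_0$ such that, for small $\varepsilon$, all $r\in[\varepsilon,r_0]$ and all Borel $E\subset D_0$,*
$$\int_E\big(r^{-1}|u^r_\varepsilon-u_\varepsilon|+|\nabla u_\varepsilon^r|\big)\le C\,\mu_\varepsilon^+(E+\bar B_r).$$

*Proof.* By compactness there are $\eta>0$ and a finite set of vectors such that, for each $z$ near $D_0$, one of them, $v_0$, satisfies $\alpha_\varepsilon\ge\eta$ on $B(z,\eta)\times B(v_0,2\eta)$. Let $G$ be the density of $\mu_\varepsilon^+$.

For $|y|\le\eta\varepsilon$, compare both $u_\varepsilon(z)$ and $u_\varepsilon(z+y)$ with $u_\varepsilon(z+\varepsilon v)$, and average over $v\in B(v_0,\eta)$. This gives
$$|u_\varepsilon(z+y)-u_\varepsilon(z)|\le C\varepsilon\,(G(z)+G(z+y)).$$
Split a shift $|y|\le r$ into $O(r/\varepsilon)$ such shifts to get
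$$\int_E|u_\varepsilon(z+y)-u_\varepsilon(z)|\,dz\le Cr\,\mu_\varepsilon^+(E+\bar B_r).$$
Integrate in $y$ against the mollifier and against its gradient. ∎

### A.2 The Calibration

**Lemma 3.** *Let $U$ be a random element of $BV_{loc}(\mathbb R^d;\mathbb R^k)$ modulo constants, with translation invariant law and $\mathbb E|DU|([0,1]^d)<\infty$. Define $N$ by $\mathbb E|D_vU|=N(v)\,\mathrm{Leb}$, and put $\Delta=U(y+v)-U(y)$. Then*
$$\mathbb E_\theta N(\theta)+\lambda\,\mathbb E\int_{[0,1]^d}\int_{|v|<2}h(\Delta)\,dv\,dy\ \ge\ 1+\frac1d. \tag{4}$$
*If equality holds, then almost surely $U(y)=Ry$ modulo constants, with $R^\top R=\mathrm{Id}$.*

*Proof.* Let $\mathrm{Var}$ be the variation of $U$ along $[y,y+v]$. By slicing,
$$\mathbb E\int_{[0,1]^d}\mathrm{Var}\,dy=N(v)=|v|\,N(v/|v|).$$
Use the definition of $\lambda$, the identity $\lambda\omega_d=1+1/d$, and $h(\Delta)=1-|\Delta|+(|\Delta|-1)_+$. The difference between the two sides of (4) is then exactly
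$$\lambda\,\mathbb E\int_{[0,1]^d}\Big[\int_{|v|<1}\big(\mathrm{Var}-|\Delta|+(|\Delta|-1)_+\big)dv+\int_{1<|v|<2}h(\Delta)\,dv\Big]dy\ \ge0 .$$
Suppose it vanishes. By translation invariance, almost surely both integrands vanish for almost every $y\in\mathbb R^d$ and almost every $v$. Fix such a realization.

*Step 1: periodicity on lines.* For almost every line, the restriction $\Gamma$ of $U$ has the following properties at almost every pair $t<t'$:

- if $t'-t<1$, then $\mathrm{Var}(\Gamma;[t,t'])=|\Gamma(t')-\Gamma(t)|\le1$;
- if $1<t'-t<2$, then $|\Gamma(t')-\Gamma(t)|\ge1$.

Taking limits from both sides gives
$$\mathrm{Var}(\Gamma;[t,t+1])=|\Gamma(t+1)-\Gamma(t)|=1 \tag{5}$$
whenever $t$ and $t+1$ are continuity points. Thus the measure $|D\Gamma|$ has period 1. By slicing, for almost every $\theta$ the measure $|D_\theta U|$ is invariant under translation by $\theta$.

*Step 2: there is no singular part.* Write the singular part of $DU$ as $M\,S$, with $S$ a positive measure and $M$ a field of unit matrices. The singular part of $|D_\theta U|$ is $|M\theta|\,S$. By Fubini's theorem, for almost every $\theta$ this measure has the same null sets as $S$. Hence translation by almost every $\theta$ preserves the null sets of $S$, and so does translation by $\theta+\theta'$ for almost every pair.

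Let $Z$ be a Lebesgue null Borel set carrying $S$. Since $d\ge2$, the sum $\theta+\theta'$ of independent directions has a density. Therefore
$$\mathbb E_{\theta,\theta'}\,S(Z+\theta+\theta')=\int\mathbb P(\theta+\theta'\in y-Z)\,S(dy)=0 .$$
It follows that $S(Z)=0$, so $U\in W^{1,1}_{loc}$.

*Step 3: lines map to lines.* Now $\Gamma$ is locally absolutely continuous, and (5) holds for all $t$. So $\Gamma'$ has a constant direction on each unit interval. Two sufficiently close unit intervals share positive variation, so the direction is the same along the whole line.

Put $n(y,\theta)=U(y+\theta)-U(y)$. For almost every $(y,\theta)$ this is a unit vector, $\nabla U(y)\theta$ is a nonnegative multiple of it, and
$$U(y+j\theta)=U(y)+j\,n(y,\theta)\qquad\text{for all }j\in\mathbb N.$$
Also, for almost every pair $(y,y')$, the distance $|U(y')-U(y)|$ differs from $|y'-y|$ by at most 1.

*Step 4: linearity.* Apply the last fact to $y+j\theta$ and $y'+j\theta'$, divide by $j$, and let $j\to\infty$. We obtain $|n(y,\theta)-n(y',\theta')|=|\theta-\theta'|$, and hence
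$$n(y,\theta)\cdot n(y',\theta')=\theta\cdot\theta'\qquad\text{almost everywhere}.$$
Define $R=d\int_{[0,1]^d}\mathbb E_\theta[n(y,\theta)\theta^\top]\,dy$. Then $R^\top n(y',\theta')=\theta'$, which gives $R^\top R=\mathrm{Id}$. The unit vectors $n(y',\theta')$ and $R\theta'$ have inner product 1, so they are equal.

Thus $\nabla U(y)\theta$ is parallel to $R\theta$ for almost every $\theta$, which forces $\nabla U(y)=t(y)R$ for a scalar $t(y)\ge0$. For $\hat U=R^\top U$ and $i\ne j$, we have $\partial_jt=\partial_j\partial_i\hat U_i=\partial_i\partial_j\hat U_i=0$ as distributions. So $t$ is constant, and $t=1$ by (5). ∎

### A.3 Lower Bound and Rigidity

**Lemma 4.** *Let $D$ be open and connected, and let $u:D\to\mathbb R^d$ be locally Lipschitz with $\nabla u\in O(d)$ almost everywhere. Suppose each point is the center of a ball $B\subset D$ with $u_\#(\mathrm{Leb}|_B)\le\mathrm{Leb}$. Then $u$ is an affine isometry.*

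*Proof.* The map $u$ is 1-Lipschitz on $B$. Take $x,x'$ near the center and put $r=|x-x'|/2$. The disjoint balls $B(x,r)$ and $B(x',r)$ map into $B(u(x),r)\cup B(u(x'),r)$. This union must therefore have volume at least $2\omega_dr^d$, so $|u(x)-u(x')|\ge2r$. Hence $u$ preserves distances locally, and connectedness finishes the proof. ∎

Call a local system *tight* if $\limsup\mu_\varepsilon(D)\le\int_Dpe<\infty$.

**Proposition 5.**

1. *Every local system satisfies $\liminf\mu_\varepsilon(D)\ge\int_Dpe$.*
2. *In a tight system, $\int\psi\,d\mu_\varepsilon\to\int\psi pe$ for all $\psi\in C_c(D)$. Moreover, for every $M$, locally in measure as a function of $z$,*
$$\inf_{R,y_0}\int_{B_M}\big|\delta^{-1}u_\varepsilon(z+\delta y)-RA(z)y-y_0\big|\,dy\to0 .$$
3. *Suppose the system is tight, $k=d$, $D$ is connected and $A$ is constant. Suppose also that each point has a neighborhood $B$ with $\liminf\inf_{B\times B}\beta_\varepsilon>0$. Then $u_\varepsilon-R_\varepsilon Az-y_\varepsilon\to0$ in $L^1_{loc}(D)$ for some $R_\varepsilon\in O(d)$ and $y_\varepsilon$.*

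*Proof of 1.* Passing to a subsequence, we may assume that $\mu_\varepsilon(D)$ converges to a finite limit. Fix a nonzero $\psi\in C_c(D)$ with $0\le\psi\le1$. Put $Z=\int\psi p$, and let $X$ have density $\psi p/Z$. Extend $u_\varepsilon$ by zero outside a compact neighborhood of $\operatorname{supp}\psi$, and set
$$U_\varepsilon(y)=\delta^{-1}u_\varepsilon(X+\delta y)\qquad\text{modulo constants}.$$

By Lemma 2 with $r=\varepsilon$, the field $U_\varepsilon$ is within $o(1)$, in mean on each ball, of a field whose expected variation on that ball is bounded. So along a subsequence $(X,U_\varepsilon)$ converges in law to some $(X,U)$, in the topology of $L^1_{loc}$. The limit has locally finite expected variation.

For fixed $y$, the laws of $X$ and $X+\delta y$ differ by $o(1)$ in total variation. Hence $(X,U(\cdot+y))$ has the same law as $(X,U)$. Taking $y$ in a countable dense set shows that the law of $U$ given $X$ is almost surely translation invariant.

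*The one-step term.* Let $\chi(z,v)\in[0,1]$ be continuous with compact support in $\{\psi f>0\}$. Split an increment of $j$ steps into single steps and change variables in each. This gives, for $y\in[0,1]^d$,
$$\iint\chi\psi pf\ \frac{|u_\varepsilon(z+\delta y+j\varepsilon v)-u_\varepsilon(z+\delta y)|}{j\varepsilon}\,dv\,dz\le(1+o(1))\int\psi\,d\mu^+_\varepsilon. \tag{6}$$
Here $o(1)$ tends to zero as $\varepsilon$ and $j\varepsilon$ do, because a small translate of $\chi\psi pf$ in $z$ is at most $(1+o(1))\psi\alpha_\varepsilon$.

Take $j=\lfloor t\delta/\varepsilon\rfloor$ and average over $y$. Let $\varepsilon\to0$, then $t\to0$, then $\chi\uparrow1$. Lower semicontinuity and Fatou's lemma give
$$\liminf\int\psi\,d\mu_\varepsilon^+\ge Z\,\mathbb E\int f(X,v)\,|D_vU|((0,1)^d)\,dv. \tag{7}$$

*The hinge.* Split $\mu_\varepsilon^-=\mu_\varepsilon^{near}+\mu_\varepsilon^{far}$, where near pairs are those with $|A(z)(z'-z)|<2\delta$. In the near part substitute $z'=z+\delta v$. Dropping $b_\varepsilon$ changes the integral by $o(1)$. Since $h$ is bounded, so does shifting both arguments of $u_\varepsilon$ by $\delta y$. Thus
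$$\int\psi\,d\mu_\varepsilon^{near}\to Z\,\mathbb E\Big[\kappa(X)\int_{[0,1]^d}\int_{|A(X)v|<2}h\big(U(y+v)-U(y)\big)\,dv\,dy\Big]. \tag{8}$$

Condition on $X$ and put $\tilde U(y)=U(A(X)^{-1}y)$. By (2),
$$A\sigma\xi=a\xi,\qquad \kappa/|\det A|=a\lambda .$$
So the conditional expectations in (7) and (8) are $a(X)$ times the two terms of (4) for $\tilde U$. Lemma 3 gives $\liminf\int\psi\,d\mu_\varepsilon\ge\int\psi pe$. Let $\psi\uparrow1$.

*Proof of 2.* Apply the last inequality to $\psi$, and to compactly supported functions increasing to $1-\psi$. Tightness then gives $\int\psi\,d\mu_\varepsilon\to\int\psi pe$. So for every subsequential limit, equality holds in (4) for almost every $X$. Lemma 3 gives $U(y)=RA(X)y$, which proves the claim.

For such $U$ the two terms of (4) equal $1$ and $1/d$. We therefore also have
$$\int\psi\,d\mu_\varepsilon^+\to\int\psi pa,\qquad\int\psi\,d\mu^{far}_\varepsilon\to0. \tag{9}$$

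*Proof of 3.* Change variables linearly so that $A=\mathrm{Id}$. Then $f(z,\cdot)$ is radial with mean length $a(z)$. By Lemma 2, after subtracting constants, every subsequence of $u_\varepsilon$ has a further subsequence converging in $L^1_{loc}$ to some $u\in BV_{loc}$. It suffices to show that $u$ is an affine isometry.

Use (6) with $y=0$ and $j=\lfloor t/\varepsilon\rfloor$, and take the same three limits. With (9), this gives
$$\int\psi pa\ d\big(\mathbb E_\theta|D_\theta u|\big)\le\int\psi pa\,dz$$
for all $\psi$. Hence $\mathbb E_\theta|D_\theta u|\le\mathrm{Leb}$. For any matrix $M$,
$$\mathbb E_\theta|M\theta|\ge\mathbb E_\theta\big[\theta^\top(M^\top M)^{1/2}\theta\big],$$
and the right side is the mean of the singular values of $M$. So $u$ is locally Lipschitz, and the singular values of $\nabla u$ have mean at most 1. In particular $|\det\nabla u|\le1$, with equality only where $\nabla u\in O(d)$.

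Next we show that $u$ does not lose volume. Take a ball $B\Subset D$ such that $\beta_\varepsilon$ is bounded below on $B\times B$. Put $B'=B\cap\{b_\varepsilon\le1/8\}$, so that $|B\setminus B'|\to0$. Let $\rho_\varepsilon$ be the convolution of $(u_\varepsilon)_\#(\mathrm{Leb}|_{B'})$ with the uniform density on the ball of radius $\delta/4$. Then
$$\int\rho_\varepsilon^2=\delta^{-d}\iint_{B'\times B'}J\Big(\frac{u_\varepsilon(z')-u_\varepsilon(z)}\delta\Big)dz\,dz',$$
where $J$ is a continuous radial probability density supported in the ball of radius $1/2$.

On $B'\times B'$, this integrand is at most a constant times the integrand of $\mu_\varepsilon^-$. So far pairs contribute $o(1)$, by (9). Near pairs contribute at most $|B|+o(1)$, by part 2 and the argument for (8) with $J$ in place of $h$.

Since $\rho_\varepsilon$ converges weakly to $\rho=u_\#(\mathrm{Leb}|_B)$, the measure $\rho$ has a density with
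$$\int\rho^2\le|B|=\int\rho .$$
In particular $\det\nabla u\ne0$ almost everywhere on $B$. By the area formula,
$$\rho(y)=\sum_{z\in B:\,u(z)=y}|\det\nabla u(z)|^{-1},$$
which is at least 1 wherever it is positive. Hence $\rho\in\{0,1\}$ and $|\det\nabla u|=1$ almost everywhere. Lemma 4 applies. ∎

### A.4 Proof of Theorem 1

**Part 1.** Lemma 1 and Proposition 5(1) give $\liminf\inf F\ge\int pe$. For the upper bound we may take $k=d$, padding with zeros otherwise. Define
$$W_z(M)=\mathbb E_\theta|M\sigma(z)\theta|+\frac{H\kappa(z)}{|\det M|},$$
so that $W_z(A(z))=e(z)$. By (b) and (c), $\sigma$ and $\kappa$ are bounded. By (b) and Scheffé's lemma, the law of $(z,V)$ converges in total variation to $pf$, and $|V|$ is uniformly integrable.

If $A$ is constant, dominated convergence gives $F(Az)\to\mathbb E\,W_z(A)=\int pe$.

Suppose instead that the horizon is short. Choose closed cubes $Q_1,\dots,Q_n\subset\Omega$ with disjoint interiors, and let $A_i$ be the value of $A$ at the center of $Q_i$. Let $Q_0$ be the rest of $\mathbb R^d$, with $A_0=\mathrm{Id}$. Let $\Lambda$ apply $t\mapsto\operatorname{dist}(t,2r\mathbb Z)$ to each coordinate, and put
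$$u(z)=\Lambda(A_iz)\qquad\text{for }z\in Q_i .$$
This map takes values in $[0,r]^d$. It is affine on each of a family of pieces of bounded diameter, boundedly many of which meet any unit ball. On $Q_i$ its gradient lies in $O(d)A_i$.

By Chebyshev's inequality and the local boundedness of $p$, a step crosses a face of a cube with probability $O(\varepsilon)$. Such steps contribute $O(r)$ to $F$. Along all other steps $u$ is uniformly Lipschitz, and their contribution tends to $\sum_i\int_{Q_i}p\,\mathbb E_\theta|A_i\sigma\theta|$.

For the hinge, fix $z$. By (c), negatives in a piece $P$ contribute at most $C(1+\operatorname{dist}(z,P)/\ell)^{-d-1}$. The sum over pieces is uniformly bounded. If $z$ is interior to a piece of $Q_i$, that piece contributes $H\kappa(z)/|\det A_i|+o(1)$, and all others together contribute $o(1)$. Dominated convergence gives
$$\limsup F(u)\le\sum_{i\ge0}\int_{Q_i}p(z)\,W_z(A_i)\,dz+O(r).$$
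Let $r\to0$. Then refine the cubes and let them exhaust $\Omega$. Since $W_z(\mathrm{Id})$ is bounded, the right side tends to $\int pe$. Finally, $\varepsilon/\delta=(\varepsilon/\ell)^{d/(d+1)}$.

**Part 2.** By part 1, the local system of a near-optimal sequence is tight. Apply Proposition 5(2), and use $\mathbb E|u-u_\varepsilon|=o(\delta)$ from Lemma 1.

**Part 3.** We *rescale at $z$* by passing to the variable $y=(z'-z)/\ell$. This replaces $\varepsilon,\delta,u_\varepsilon,\mu_\varepsilon$ by $\varepsilon/\ell,\ \delta/\ell,\ u_\varepsilon/\ell,\ \ell^{-d}\mu_\varepsilon$.

Suppose the average of $b_\varepsilon$ over $B(z,2M\ell)$ tends to zero. Then rescaling gives a local system on $B_{2M}$, with $p,f,\kappa$ frozen at $z$. Its weight $\beta_\varepsilon(y,y')$ converges locally uniformly to $p(z)q(z,y'-y)$, which is positive near the diagonal. Since $b_\varepsilon\to0$ in $L^1_{loc}$, every subsequence has a further subsequence along which this holds for almost every $z$.

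Let $Y_\varepsilon(z)=\mu_\varepsilon(B(z,2M\ell))/|B_{2M\ell}|$. Proposition 5(1) for the rescaled systems gives $\liminf Y_\varepsilon\ge pe$ almost everywhere. Proposition 5(2) for the original system gives $\int\psi Y_\varepsilon\to\int\psi pe$. Together these imply $Y_\varepsilon\to pe$ in $L^1_{loc}$.

Along a further subsequence, the rescaled system is therefore tight for almost every $z$, and Proposition 5(3) applies to it. Bounded convergence and $\mathbb E|u-u_\varepsilon|=o(\ell)$ give rigidity at length $\ell$. ∎

### A.5 Proof of Corollary 1

Draw $z_0\sim p$, and draw $z$ uniformly from $B(z_0,\ell)$. The law of $z$ is within $o(1)$ of $p$ in total variation, so we may generate the buffer's $z$ in this way. Then draw $(w,s^-)$ given $z$, and put $v=(z^--z)/\ell$.

Given $z_0$, and on the event $|v|\le M-1$, the laws of $s$ and $s^-$ are bounded by constant multiples of the law in Definition 1, by (c) and (d). Apply Theorem 1(3) and let $M\to\infty$ slowly. We obtain orthogonal matrices $R=R(z_0)$ such that
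$$(u(s^-)-u(s))/\ell-RA(z)v\to0\qquad\text{in probability}.$$

The reweighting factor is at most 1, so its difference from $\exp(-|A(z)v-R^\top\zeta|/T)$ tends to zero in $L^1$. The same is true of the normalizing constants, which are conditional expectations given $(z_0,s,\zeta)$ and are bounded below in probability.

Given $(z_0,s)$, the vector $v$ has density $q_\varepsilon(z,\cdot)$, by (d). This density converges to $q(z,\cdot)$ in $L^1$, by (c). Finally, given $(z_0,s)$, the vector $R^\top\zeta$ has the law of $\zeta$. ∎

### A.6 Proof of Theorem 2

Part 1 follows from Theorem 1(1), Lemma 1 and Proposition 5(3) with $D=\Omega$.

For part 2 we use the following consequence of Friesecke et al. (2002). It is obtained by applying their Lipschitz truncation (Proposition A.1) and then their rigidity estimate (Theorem 3.1).

> On a bounded Lipschitz domain, if $v_j\in W^{1,1}$ and $\int\operatorname{dist}(\nabla v_j,SO(d))\to0$, then $\int|\nabla v_j-R_j|\to0$ for some rotations $R_j$.

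*Step 1: the excess loss is $o(\ell)$.* Let $e_\ell(z)$ and $e_0$ be the values of $e$ for $q^\ell(z,0)$ and $\kappa_0$. Then $|e_\ell-e_0|\le C|q^\ell(z,0)-\kappa_0|$, so (3) gives $\int p|e_\ell-e_0|=o(\ell)$. Comparison with the encoder $Az$ gives
$$\limsup_{\varepsilon\to0}\mu_\varepsilon(\Omega)\le e_0+o(\ell).$$

Consider the finitely many open grid cubes $Q$ of side $\ell$ whose closures lie in $\Omega\cap B_{1/\ell}$. Apply Proposition 5(1) to each of them, and to the complement in $\Omega$ of their closures. The lower bounds sum to $\int pe_\ell$. Therefore
$$\limsup_{\varepsilon\to0}\ \sum_Q\Big|\mu_\varepsilon(Q)-e_0\int_Qp\Big|=o(\ell). \tag{10}$$

Suppose the theorem fails. We can then choose a sequence $(\ell,\varepsilon)\to0$ along which $\mathrm{Err}_A$ is bounded away from zero. We may take each $\varepsilon$ so small that, along this sequence:

- $\varepsilon/\ell\to0$ and $\mathbb E\,b_\varepsilon=o(\ell^d)$;
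- $f_\varepsilon\to f$ and $q_\varepsilon\to\lim_\ell q^\ell$ locally uniformly;
- the sum in (10) is $o(\ell)$.

*Step 2: almost all cubes are rigid.* Fix a ball $D\Subset\Omega$, and consider the grid cubes that meet it. Let $Q^*$ be the cube of side $7\ell$ concentric with $Q$. Call $Q$ *bad* if
$$\mu_\varepsilon(Q^*)>(1+\eta)\,e_0\int_{Q^*}p,$$
and *good* otherwise. By (10), if $\eta\to0$ slowly enough, there are $o(\ell^{1-d})$ bad cubes.

Take any sequence of good cubes with convergent centers and rescale at those centers, as in A.4. This gives a tight local system on $(-7/2,7/2)^d$ to which Proposition 5(3) applies. Hence, uniformly over good cubes, there are $R_Q\in O(d)$ and $y_Q$ with
$$\int_{5Q}|u_\varepsilon-R_QAz-y_Q|=o(\ell^{d+1}),$$
where $5Q$ is the concentric cube of side $5\ell$. It follows that $\nabla u_\varepsilon^\ell=R_QA+o(1)$ on $Q$. It also follows that $R_Q-R_{Q'}=o(1)$ for adjacent good cubes, so these matrices have the same determinant.

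*Step 3: there is no fold.* Let $E$ be the union of the good cubes with $\det R_Q=1$. Inside $D$, the set $E$ borders only bad cubes. Its perimeter in $D$ is therefore $o(\ell^{1-d})\cdot\ell^{d-1}=o(1)$.

By the relative isoperimetric inequality, $\min\{|D\cap E|,|D\setminus E|\}\to0$. The bad cubes have vanishing volume. So, after reflecting the encoder if necessary, $|D\setminus E|\to0$. By Lemma 2 and (10),
$$\int_{D\setminus E}|\nabla u_\varepsilon^\ell|\le C\sum_{Q\not\subset E}\mu_\varepsilon(Q^*)\to0 .$$
Thus $\int_D\operatorname{dist}(\nabla u_\varepsilon^\ell A^{-1},SO(d))\to0$.

Apply the quoted result on the ellipsoid $AD$, followed by Poincaré's inequality. This shows that $u_\varepsilon^\ell$ is within $o(1)$ of some $RAz+y$ in $L^1(D)$. By Lemmas 2 and 1, the same holds for $u_\varepsilon$ and for $u$. The affine maps obtained on overlapping balls agree up to $o(1)$. Since $\Omega$ is connected, $\mathrm{Err}_A\to0$, a contradiction. ∎

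### A.7 Proof of Theorem 3

Define $F$ with $h^\gamma$ in place of $h$, and let $H_\gamma=\int h^\gamma$. The Fourier transform of $h^\gamma$ is nonnegative (Askey, 1973; Wendland, 2005, Theorem 6.20).

*Step 1: the matrix $A$.* Let $w\sim\nu$ and $(V,w^+)\sim K(w,\cdot)$. Define
$$N(M)=\inf_\chi\mathbb E|MV+\chi(w^+)-\chi(w)|,\qquad W(M)=N(M)+\frac{H_\gamma}{|\Omega|\,|\det M|}.$$
The infimum is over integrable $\chi$, or equivalently over bounded $\chi$. The function $N$ is a seminorm, and $N(RM)=N(M)$ for $R\in O(d)$. Summing $n$ steps and using the domination hypothesis gives
$$nN(M)\ge c_1\inf_y\int_B|Mv+y|\,dv\ge c_2|M|$$
for positive constants $c_1,c_2$. So $N$ is a norm, and $W$ attains its minimum at an invertible matrix $A$.

Any other minimizer can be written $RPA$, with $R$ orthogonal and $P$ positive definite. The function $P\mapsto W(PA)$ is strictly convex on positive definite matrices, so $P=\mathrm{Id}$. The minimizers are therefore exactly $O(d)A$.

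The encoders $Az+\varepsilon\chi(w)$ with bounded $\chi$ give $\limsup\inf F\le W(A)$. Indeed, the layer near the walls has vanishing measure, and $\varepsilon\chi=o(\delta)$ does not affect the limit of the hinge.

*Step 2: compactness.* Let $u$ be near-optimal, and put $u_\varepsilon=\mathbb E[u\mid z]$. Summing $n$ steps shows that, for compact $D_0\subset\Omega$ and independent $w,w'\sim\nu$,
$$\int_{D_0}\int_B\mathbb E|u(z+\varepsilon v,w')-u(z,w)|\,dv\,dz\le C\varepsilon .$$
Comparing two independent copies of $w$ with the same $(v,w')$ gives $\int_{D_0}\mathbb E|u-u_\varepsilon|\le C\varepsilon$. By Jensen's inequality, the displayed bound also holds for $u_\varepsilon$, so the proof of Lemma 2 applies to $u_\varepsilon$. After subtracting constants and passing to a subsequence, $u(z,w)\to u_0(z)$ in $L^1_{loc}(dz\otimes\nu)$, with $u_0\in BV_{loc}$.

*Step 3: the one-step term.* Mollify in $z$ at a fixed small radius $r$, and fix an open $D\Subset\Omega$. By Jensen's inequality, $|\Omega|$ times the one-step term of $F$ is at least
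$$\int_D\varepsilon^{-1}\,\mathbb E|u^r(z+\varepsilon V,w^+)-u^r(z,w)|\,dz .$$
We have $u^r(\cdot,w)\to u_0^r$ in $C^1_{loc}$, in mean over $w$. Put $\chi_z=u^r(z,\cdot)/\varepsilon$. The integrand is then
$$\mathbb E|\nabla u_0^r(z)V+\chi_z(w^+)-\chi_z(w)|+o(1)\ \ge\ N(\nabla u^r_0(z))+o(1).$$
Let $\varepsilon\to0$, then $r\to0$, then $D\uparrow\Omega$. By lower semicontinuity, the one-step term has lower limit at least
$$|\Omega|^{-1}\Big(\int_\Omega N(\nabla u_0)+\frac{c_2}{n}\,|D^su_0|(\Omega)\Big),$$
where $D^su_0$ is the singular part of $Du_0$.

*Step 4: the hinge.* Let $\rho_\varepsilon$ be the law of $u(s)$. It converges weakly to the law $\rho$ of $u_0(z)$. Since the negatives are independent, the hinge term of $F$ equals
$$(2\pi)^{-d}\int\widehat{h^\gamma}(\delta\xi)\,|\hat\rho_\varepsilon(\xi)|^2\,d\xi .$$
By Fatou's lemma and Plancherel's theorem, $\rho$ has a square integrable density, and the lower limit of this term is at least
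$$H_\gamma\int\rho^2=\frac{H_\gamma}{|\Omega|}\int_\Omega\rho(u_0(z))\,dz .$$
Up to a null set, $\Omega$ is a countable union of sets on which $u_0$ is Lipschitz. The area formula therefore gives, almost everywhere,
$$\rho(u_0(z))\ge\frac1{|\Omega|\,|\det\nabla u_0(z)|}. \tag{11}$$

*Step 5: equality.* Combining Steps 1, 3 and 4,
$$W(A)\ \ge\ |\Omega|^{-1}\Big(\int_\Omega W(\nabla u_0)+\frac{c_2}n\,|D^su_0|(\Omega)\Big)\ \ge\ W(A).$$
Hence $D^su_0=0$, $\nabla u_0\in O(d)A$ almost everywhere, and (11) is an equality. So $u_0\circ A^{-1}$ satisfies the hypotheses of Lemma 4 on $A\Omega$, and $u_0=RAz+y$. Every subsequence has a further subsequence with such a limit, so $\mathrm{Err}_A\to0$. ∎
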